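\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[text={16cm,24cm}]{geometry}
\usepackage{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\Prob}{\mathbf{P}}
\DeclareMathOperator{\E}{\mathbf{E}}

\title[Atoms and draws in percolation games]{Atoms and draws in percolation games on edge-weighted trees and lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a Galton-Watson tree of finite mean offspring whose edges carry i.i.d.\ real weights with law $\nu$. Two players take turns to move a token away from the root, and each adds the weights of the edges she uses to her own capital. A player wins when her capital reaches $\kappa$, and loses when it falls to $0$ or when she cannot move. Karmakar, Podder, Roy and Sadhukhan introduced this game for weights in $\{-1,0,1\}$, and asked when the probability of draw vanishes. We show that draws require atoms. If $\nu$ is atomless, the probability of draw is $0$ for every $\kappa$ and all initial capitals. The same holds whenever the total mass $a$ of the atoms of $\nu$ is below an explicit constant that depends only on the offspring distribution. This constant is best possible for Poisson, binomial and negative binomial offspring; for Poisson$(\lambda)$ the condition is $\lambda a<e$. If $\nu$ has a bounded, almost everywhere continuous density, the duration of the game has an exponential tail. For atomless laws whose support contains a neighbourhood of $[-\kappa,0]$, we also rule out draws on every graded directed graph of bounded degree, including the oriented lattice in every dimension. Finally, we show that the monotone phase transition conjectured for weights in $\{-1,0,1\}$ fails on certain Poisson trees when $\kappa$ is large.
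\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Give each edge of a rooted Galton-Watson tree an independent real weight with law $\nu$, and put a token on the root. Two players, who see the whole weighted tree, take turns to push the token to a child of its current position. The mover adds the weight of the edge she has used to her own \emph{capital}. She wins if this takes her capital to $\kappa$ or above. She loses if it takes her capital to $0$ or below, or if she has no move. When neither player can force a win, the game is a \emph{draw}.

Karmakar, Podder, Roy and Sadhukhan \cite{KPRS} introduced this game, with $\nu$ supported on $\{-1,0,1\}$, as an extension of the normal game of Holroyd and Martin \cite{HM}. Their central question is which conditions force the probability of draw to vanish. They reduce it to the uniqueness of the fixed point of a map in $(\kappa-1)^{2}$ variables, answer it for $\kappa=2$ and several families of offspring distributions, and find sufficient conditions for $\kappa=3$. They also give a sufficient condition for the expected duration to be finite, and they conjecture that draws, once present, persist when the weights $\pm1$ are made rarer.

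Our main result, Theorem~\ref{thm:main}, is a criterion that applies to arbitrary real weights and to all values of $\kappa$ at once, on any Galton-Watson tree of finite mean offspring. It involves $\nu$ only through the total mass $a$ of its atoms. There are no draws if $\nu$ is atomless, and more generally if the edges whose weights are atoms form a subcritical tree. Hence the whole draw phase found in \cite{KPRS} disappears when the weights are perturbed by any atomless noise, however small. Theorem~\ref{thm:sharp} shows that the criterion gives the exact threshold in $a$ for three classical families of offspring distributions. For instance, the normal game on a Poisson$(\lambda)$ tree has draws precisely when $\lambda>e$. In the game with capital, draws are impossible if $\lambda a<e$, whatever the location of the atoms and the rest of $\nu$, and they become possible once $\lambda a>e$.

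Three further theorems complement these. Theorem~\ref{thm:duration} gives an exponential tail for the duration when $\nu$ has a bounded, almost everywhere continuous density, with no smallness assumption. Theorem~\ref{thm:lattice} goes beyond trees: for atomless laws of sufficiently wide support, such as Gaussian ones, there are no draws on any graded board of bounded degree. Theorem~\ref{thm:conjecture} returns to weights in $\{-1,0,1\}$ and disproves the conjecture of \cite{KPRS}, using a Poisson tree and a large $\kappa$.

The recursion for the outcome probabilities may be far from a contraction in the supremum norm. What we use instead is that it commutes with translations of the capitals, except near $0$ and $\kappa$. We compare the probability that the first player avoids defeat with the probability that she wins after receiving a head start. The second is at least the first if the head start is large, and we reduce the head start to zero in small steps. When there is little atomic mass, a small reduction can cause only a small violation of the inequality. Such a violation is carried only by long plays. The non-atomic weights allow a long play to be perturbed into one that ends just beyond a boundary, where the head start gives a definite gain, and this gain removes the violation.

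\subsection{Organization of the rest of the paper}
Earlier work is reviewed in \S\ref{sec:literature}, and the game is defined in \S\ref{sec:model}. The results are stated in \S\ref{sec:results} and discussed in \S\ref{sec:discussion}. All proofs are in \S\ref{sec:proofs}. The tools for Galton-Watson trees are set up in \S\ref{subsec:notation}--\S\ref{subsec:shift}, and the five theorems are proved, in order, in \S\ref{subsec:main_proof}--\S\ref{subsec:conjecture_proof}.

\section{Literature review and motivations for studying real edge-weights}\label{sec:literature}
When all weights equal $0$, our game is the normal game. On Galton-Watson trees it is analyzed in \cite{HM}, and its threshold $\lambda=e$ on Poisson trees goes back to Karp and Sipser \cite{KS}. Traps and targets on the edges, which correspond to $\kappa=2$ in \cite{KPRS}, are treated in \cite{KPRS0}. Holroyd, Marcovici and Martin \cite{HMM} study the normal game on randomly diluted oriented lattices. They show that it has no draws on the square lattice, but does have draws on certain lattices of dimension three and higher. In all these models, two different lines of play can leave the players with exactly the same capitals. If the weights stand for profits and losses, as in the economic interpretation offered in \cite{KPRS}, it is natural to ask whether draws depend on such exact ties.

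The closest precedent we know for the idea that continuous weights determine the outcome of an infinite game is W\"astlund's game \emph{Exploration} \cite{W}. Its players pay each other the lengths of the edges they use, and may quit for a fixed penalty. W\"astlund proved that its value is almost surely well defined on the Poisson trees that arise in minimum matching in pseudo-dimension at least $1$; see \cite{L} for pseudo-dimension below $1$. That game has a single account, and its weights have specific densities. Our game has two accounts, and $\nu$ may be singular or have atoms. Single-account games with a finite horizon are studied in \cite{DK} and \cite{ALMSZ}, and by Angel, Ray and Spinka \cite{ARS} for weights $\pm1$ on regular trees. These works concern the asymptotics of the value, rather than draws.

Several of our tools are borrowed. Comparing a solution with translates of another is the sliding method of Berestycki and Nirenberg \cite{BN}; see also \cite{S} for a uniqueness proof for the translation invariant equation of random matching. We control the atoms by a change of variable followed by H\"older's inequality, in the spirit of the work \cite{SSSY} on the hard-core model. The proof of Theorem~\ref{thm:lattice} adapts the enhancement argument of Aizenman and Grimmett \cite{AG}. Theorem~\ref{thm:conjecture} is suggested by the pinning of fronts in discrete bistable equations \cite{Ke}, and by the familiar instability of a front centred on a lattice site.

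\section{Model description}\label{sec:model}
\subsection{The game on a deterministic edge-weighted board}
A \emph{board} is a directed graph whose vertices are partitioned into finite levels $\mathcal{V}_{0}=\{\phi\},\mathcal{V}_{1},\mathcal{V}_{2},\ldots$, with every edge leading from some level to the next. Examples are locally finite rooted trees, and the oriented lattice $\mathbb{N}_{0}^{d}$, in which an edge increases one coordinate by $1$. Each edge carries a real weight.

Fix a real number $\kappa>0$ and write $I=(0,\kappa)$. The players $P_{1}$ and $P_{2}$ start with capitals $x,y\in I$, the token starts at $\phi$, and $P_{1}$ plays the odd rounds. In each round, the player whose turn it is loses if no edge leaves the current vertex. Otherwise she moves the token along such an edge and adds its weight to her capital. She wins at once if the result is at least $\kappa$, and loses at once if it is at most $0$.

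The \emph{duration} $\mathcal{T}_{x,y}$ is the least $n$ such that one of the players can force a win within $n$ rounds. By K\"onig's lemma, the game is a draw if and only if $\mathcal{T}_{x,y}=\infty$. (We count the round in which a player finds herself stuck, so our duration can exceed that of \cite{KPRS} by $1$.)

\subsection{The game on a random edge-weighted board}
The weights are i.i.d.\ with law $\nu$, and both players know all of them before play begins. Unless stated otherwise, $\nu$ is not the point mass at $0$, which would give the normal game. The \emph{atomic mass} of $\nu$ is
\[
a=a(\nu)=\sum_{s\in\mathbb{R}}\nu(\{s\}).
\]
Except in Theorem~\ref{thm:lattice}, the board is a Galton-Watson tree. Its offspring distribution $\chi$ has generating function $G$ and mean $m$, and we always assume that $0<m<\infty$. We write $w_{x,y}$, $\ell_{x,y}$ and $d_{x,y}$ for the probabilities that $P_{1}$ wins, loses and draws. The model of \cite{KPRS} is the case where $\kappa$, $x$ and $y$ are integers and $\nu$ gives masses $p_{-1}$, $p_{0}$ and $p_{1}$, of sum $1$, to $-1$, $0$ and $1$.

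\section{Main results of this paper}\label{sec:results}
For $q\geqslant1$, let
\begin{equation}\label{eq:Lambda}
\Lambda_{q}=\sup_{0<t<1}\frac{t^{q-1}\,G'(1-t)^{q}}{G(1-t)^{q-1}},\qquad\text{and let}\qquad\Lambda(\chi)=\inf_{q\geqslant1}\Lambda_{q}.
\end{equation}
Note that $\Lambda(\chi)\leqslant\Lambda_{1}=m$.

\begin{theorem}\label{thm:main}
Let $\chi$ have finite mean $m$. If $a(\nu)\Lambda(\chi)<1$, then $d_{x,y}=0$ for every $\kappa>0$ and all $x,y\in(0,\kappa)$. In particular, this holds whenever $a(\nu)m<1$, and hence for every atomless $\nu$.
\end{theorem}

For the families below, the bound on the atomic mass cannot be improved. The Negative Binomial$(r,\pi)$ distribution is the one with $G(t)=\pi^{r}\{1-(1-\pi)t\}^{-r}$.

\begin{theorem}\label{thm:sharp}
Let $\chi$ be Poisson$(\lambda)$, Binomial$(d,\pi)$ with $d\geqslant2$ and $0<\pi\leqslant1$, or Negative Binomial$(r,\pi)$ with integer $r\geqslant2$ and $0<\pi<1$. Set, respectively,
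\[
a_{c}=\frac{e}{\lambda},\qquad a_{c}=\frac{(d+1)^{d-1}}{\pi d^{d}},\qquad a_{c}=\frac{\pi r^{r}}{(1-\pi)(r-1)^{r+1}},
\]
and fix any $\kappa>0$.
\begin{enumerate}[(i)]
\item If $a(\nu)<a_{c}$, then $d_{x,y}=0$ for all $x,y\in I$.
\item If $a_{c}<a<1$, there is a law $\nu$ of atomic mass $a$ for which $d_{x,y}>0$ for all $x,y\in I$.
\end{enumerate}
\end{theorem}

Our next result concerns the duration.

\begin{theorem}\label{thm:duration}
Let $\chi$ have finite mean, and let $\nu$ have a bounded density that is continuous Lebesgue almost everywhere. For every $\kappa>0$ there are $C,c>0$ such that $\Prob[\mathcal{T}_{x,y}>n]\leqslant Ce^{-cn}$ for all $n$ and all $x,y\in I$.
\end{theorem}

Under a condition on the support of $\nu$, the board need not be a tree.

\begin{theorem}\label{thm:lattice}
Let $\kappa>0$ and $L\in\mathbb{N}$, and let $\nu$ be an atomless law whose support contains a neighbourhood of $[-\kappa,0]$. There is a sequence $\gamma_{n}\to0$, depending only on $\nu$, $\kappa$ and $L$, such that on every board with in-degrees and out-degrees at most $L$,
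\[
\Prob[\mathcal{T}_{x,y}>n]\leqslant\gamma_{n}\qquad\text{for all }n\text{ and all }x,y\in I.
\]
In particular, the probability of draw is $0$. If moreover $\nu$ has a bounded density that is bounded away from $0$ on a neighbourhood of $[-\kappa,0]$, then $\gamma_{n}$ can be taken to decay exponentially.
\end{theorem}

We now return to weights in $\{-1,0,1\}$. It is conjectured in \cite[\S5]{KPRS} that, for a fixed $\chi$, a positive draw probability $d_{i,j}$ remains positive when $p_{0}$ is increased and neither $p_{1}$ nor $p_{-1}$ is increased.

\begin{theorem}\label{thm:conjecture}
Let $p>0$ be sufficiently small, and consider the model of \cite{KPRS} with $\chi$ equal to Poisson$(e^{1+2p})$.
\begin{enumerate}[(i)]
\item If $p_{1}=p_{-1}=p$, then for every sufficiently large $\kappa$ we have $d_{i,j}>0$ for all $i,j\in\{1,\ldots,\kappa-1\}$.
\item If $p_{1}=p$ and $p_{-1}=0$, then for every $\kappa\geqslant2$ we have $d_{i,j}=0$ for all $i,j\in\{1,\ldots,\kappa-1\}$.
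\end{enumerate}
\end{theorem}

Since $e^{1+2p}>e$, draws are present again at $p_{1}=p_{-1}=0$, by \cite[Proposition 3]{HM}. Thus, for large $\kappa$, replacing the weights $-1$ by $0$ destroys the draws, and then replacing the weights $+1$ by $0$ restores them.

\section{Discussion pertaining to the results of \S\ref{sec:results}}\label{sec:discussion}
On the binary tree, with $\kappa=3$, $p_{0}=0.9$ and $p_{1}=p_{-1}=0.05$, the computations in \cite[Table 1]{KPRS} give $d_{1,1}\approx0.986$. Add to every weight an independent variable that is uniform on $[-\eta,\eta]$. For every $\eta>0$, Theorems~\ref{thm:main} and \ref{thm:duration} show that the probability of draw is then $0$ and that the duration has an exponential tail. Since $a_{c}=3/4$ for the binary tree, the draws already vanish if each edge is perturbed independently with some probability greater than $1/4$. If every weight receives Gaussian noise of any positive variance, Theorem~\ref{thm:lattice} gives an exponential tail on the oriented lattice in every dimension.

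Theorem~\ref{thm:sharp} also applies to purely atomic laws. It shows that there are no draws on a Poisson$(\lambda)$ tree with $\lambda<e$, for any weights and any $\kappa$. This covers the Poisson$(2)$ cases that the numerical work in \cite[\S5]{KPRS} leaves undecided.

Three questions are not settled here. We do not treat the boundary case $a=a_{c}$ of Theorem~\ref{thm:sharp}. We do not know whether the condition on the support can be removed from Theorem~\ref{thm:lattice}. Finally, Theorem~\ref{thm:conjecture} says nothing about the conjecture for $\kappa=3$, the value used in the simulations that led to it.

\section{Formal proofs}\label{sec:proofs}
\subsection{Notations and preliminary observations}\label{subsec:notation}
A \emph{state} is a triple $\sigma=(i,x,y)$, meaning that $P_{i}$ is about to move and that $P_{1}$ and $P_{2}$ have capitals $x$ and $y$. We call $i$ the \emph{type} of $\sigma$, and set $Q=\{1,2\}\times I^{2}$. The \emph{free walk} $Z_{0},Z_{1},\ldots$ is the Markov chain that jumps from $(1,x,y)$ to $(2,x+\xi,y)$, and from $(2,x,y)$ to $(1,x,y+\xi)$, where the step $\xi$ has law $\nu$. Its kernel is $\Pi$, and its law when started from $\sigma$ is $\Prob_{\sigma}$. A step is \emph{atomic} if its value is an atom of $\nu$, and \emph{diffuse} otherwise. Accordingly, $\nu=\nu^{\mathrm{at}}+\nu^{\mathrm{di}}$ and $\Pi=\Pi^{\mathrm{at}}+\Pi^{\mathrm{di}}$.

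Let $\Omega(\epsilon)=\sup_{t}\nu^{\mathrm{di}}([t,t+\epsilon])$, so that $\Omega(\epsilon)\to0$ as $\epsilon\to0$. If $F$ is monotone on $\mathbb{R}$, with values in an interval of length $1$, then
\begin{equation}\label{eq:increment}
\int|F(s+\epsilon)-F(s)|\,\nu^{\mathrm{di}}(ds)\leqslant\Omega(\epsilon).
\end{equation}
Indeed, for each $t$, the set of $s$ for which $t$ lies strictly between $F(s)$ and $F(s+\epsilon)$ has diameter at most $\epsilon$, and it remains to integrate over $t$.

We call $\nu$ \emph{two-sided} if there are $s_{-}<s_{+}$, with $s_{-}\leqslant0\leqslant s_{+}$, such that $(-\infty,s_{-}]$ and $[s_{+},\infty)$ both have positive mass. The other laws are easily dealt with.

\begin{lemma}\label{lem:onesided}
If $\nu$ is not two-sided, then $\Prob[\mathcal{T}_{x,y}>n]$ decays exponentially, uniformly in $x,y\in I$.
\end{lemma}
\begin{proof}
As $\nu$ is not the point mass at $0$, it is carried by $(0,\infty)$ or by $(-\infty,0)$. If $\mathcal{T}_{x,y}>2n$, each player has a strategy that avoids defeat for $2n$ rounds. Playing these against each other gives a path of length $2n$ on which the absolute values of the $n$ weights collected by $P_{1}$ add up to less than $\kappa$. The expected number of such paths is at most $e^{t\kappa}(m^{2}\E[e^{-t|\xi|}])^{n}$ for every $t>0$, and $\E[e^{-t|\xi|}]\to0$ as $t\to\infty$.
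\end{proof}

In proving Theorems~\ref{thm:main} and \ref{thm:duration}, we may therefore assume that $\nu$ is two-sided, and we do so.

\subsection{The recurrence relations}\label{subsec:recurrence}
Every function $u:Q\to[0,1]$ is extended to the states that can be reached from $Q$ in one step, by setting
\begin{equation}\label{eq:boundary}
u(2,x,y)=\mathbf{1}\{x\geqslant\kappa\}\ \text{ if }x\notin I,\ y\in I,\qquad u(1,x,y)=\mathbf{1}\{y\leqslant0\}\ \text{ if }x\in I,\ y\notin I.
\end{equation}
Start the game at the root in the state $\sigma\in Q$. Let $u_{n}(\sigma)$ be the probability that $P_{1}$ can force a win within $n$ rounds, and let $v_{n}(\sigma)$ be the probability that she can avoid defeat for $n$ rounds. Then $u_{0}=0$ and $v_{0}=1$ on $Q$. When $P_{1}$ moves she needs one good child, and when $P_{2}$ moves she needs all children to be good. The branching property therefore gives
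\begin{equation}\label{eq:recurrence}
u_{n+1}(\sigma)=\begin{cases}1-G\big(1-\Pi u_{n}(\sigma)\big)&\text{if }\sigma\text{ has type }1,\\ G\big(\Pi u_{n}(\sigma)\big)&\text{if }\sigma\text{ has type }2,\end{cases}
\end{equation}
and the same relation holds for $v_{n}$. The functions $u_{n}$ increase to a limit $u_{\infty}$, and the functions $v_{n}$ decrease to a limit $v_{\infty}$. By dominated convergence, \eqref{eq:recurrence} also holds for $n=\infty$. By induction, all these functions are non-decreasing in $x$ and non-increasing in $y$. Moreover,
\begin{equation}\label{eq:draw}
\Prob[\mathcal{T}_{x,y}>n]=(v_{n}-u_{n})(1,x,y)\qquad\text{and}\qquad d_{x,y}=(v_{\infty}-u_{\infty})(1,x,y).
\end{equation}

\begin{lemma}\label{lem:elliptic}
There are $n_{0}\in\mathbb{N}$ and $c_{0}>0$ such that, for $n_{0}\leqslant n\leqslant\infty$, the functions $u_{n}$, $v_{n}$, $\Pi u_{n}$ and $\Pi v_{n}$ take values in $[c_{0},1-c_{0}]$ on $Q$.
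\end{lemma}
\begin{proof}
Let $n_{0}=2\lceil2\kappa/(s_{+}-s_{-})\rceil$, and choose $j\geqslant1$ with $\chi(j)>0$. With positive probability, every vertex at depth less than $n_{0}$ has $j$ children, and up to depth $n_{0}$ all edges of $P_{1}$ have weight at least $s_{+}$ and all edges of $P_{2}$ have weight at most $s_{-}$. On this event $P_{1}$ cannot lose in the first $n_{0}$ rounds, and $x-y$ grows by at least $s_{+}-s_{-}$ every two rounds. So she wins within $n_{0}$ rounds. Hence $u_{n_{0}}$ is bounded away from $0$ on $Q$, and by symmetry so is $1-v_{n_{0}}$. For $n\geqslant n_{0}$ we have $u_{n_{0}}\leqslant u_{n}\leqslant v_{n}\leqslant v_{n_{0}}$.

A step of at least $s_{+}$ by $P_{1}$, or of at most $s_{-}$ by $P_{2}$, leads either into $Q$ or to a state where \eqref{eq:boundary} gives the value $1$. Thus $\Pi u_{n_{0}}$ is bounded away from $0$, and by symmetry so is $1-\Pi v_{n_{0}}$.
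\end{proof}

\subsection{Giving the first player a head start}\label{subsec:shift}
Under the hypothesis of Theorem~\ref{thm:main}, we can fix $q\geqslant1$ such that $\Lambda_{q}<\infty$ and
\[
\rho:=(a\Lambda_{q})^{1/q}<1.
\]
Set $U_{n}=-(1-u_{n})^{1/q}$ on states of type $1$ and $U_{n}=u_{n}^{1/q}$ on states of type $2$. Define $V_{n}$ from $v_{n}$ in the same way. Both changes of variable are increasing, with derivative at least $1/q$. Let $\|\cdot\|_{\sigma}$ be the norm of $L^{q}(\Pi(\sigma,\cdot))$, and let $g(s)=G(1-s^{q})^{1/q}$. For $\sigma\in Q$ of type $i$, the relation \eqref{eq:recurrence} becomes
\begin{equation}\label{eq:transformed}
U_{n+1}(\sigma)=(-1)^{i}g(\|U_{n}\|_{\sigma}),
\end{equation}
and likewise for $V_{n}$. With $t=s^{q}$, the quantity $|g'(s)|^{q}$ equals the fraction in \eqref{eq:Lambda}. Hence $0<-g'\leqslant\Lambda_{q}^{1/q}$ on $(0,1)$.

A \emph{shift} is a vector $\delta=(\delta_{1},\delta_{2})\in[0,\infty)^{2}$. For $\sigma=(i,x,y)$, write $\sigma^{\delta}=(i,x+\delta_{1},y-\delta_{2})$. The states $\sigma$ and $\sigma^{\delta}$ both lie in $Q$ exactly when $\sigma$ belongs to
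\[
Q_{\delta}=\{1,2\}\times(0,\kappa-\delta_{1})\times(\delta_{2},\kappa),
\]
which is empty if some $\delta_{i}\geqslant\kappa$. Writing $t^{-}=\max\{-t,0\}$, we define
\[
D_{n}^{\delta}(\sigma)=U_{n}(\sigma^{\delta})-V_{n}(\sigma)\qquad\text{and}\qquad M_{n}(\delta)=\sup_{\sigma\in Q_{\delta}}D_{n}^{\delta}(\sigma)^{-},
\]
with $M_{n}(\delta)=0$ if $Q_{\delta}$ is empty. The function $D_{n}^{\delta}$ is non-decreasing in $n$. By \eqref{eq:draw}, Theorem~\ref{thm:main} follows once we show that $M_{\infty}(0,0)=0$.

An \emph{exit} is a state outside $Q_{\delta}$ that is reached in one step from a state of $Q_{\delta}$. Suppose that this step was made by $P_{i}$. We call the exit \emph{soft} if her new capital lies at distance less than $\delta_{i}$ from the interval allowed to it in $Q_{\delta}$. Let $\zeta$ be the first time at which the free walk is outside $Q_{\delta}$.

\begin{lemma}\label{lem:linear}
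There is $K\geqslant1$ with the following property. For every shift $\delta$ and $n_{0}\leqslant n\leqslant\infty$, there is a measurable function $k_{n}$, with values in $[0,K]$, such that
\begin{equation}\label{eq:linear}
D_{n+1}^{\delta}(\sigma)=\int k_{n}(\sigma,\sigma')\,D_{n}^{\delta}(\sigma')\,\Pi(\sigma,d\sigma')\qquad\text{for all }\sigma\in Q_{\delta},
\end{equation}
and such that
\begin{enumerate}[(i)]
\item $D_{n}^{\delta}\geqslant0$ at every exit, and $D_{n}^{\delta}\geqslant1/K$ at every soft exit;
\item $k_{n}(\sigma,\sigma')\geqslant1/K$ if $\sigma'$ lies in $Q_{\delta}$ or is a soft exit;
\item $\int k_{n}(\sigma,\sigma')\,\Pi^{\mathrm{at}}(\sigma,d\sigma')\leqslant\rho$ for all $\sigma\in Q_{\delta}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\sigma'$ be an exit, with capitals $x$ and $y$. If $x\leqslant0$ or $y\geqslant\kappa$, then $v_{n}(\sigma')=0$, and softness means that $(\sigma')^{\delta}\in Q$. If $x\geqslant\kappa-\delta_{1}$ or $y\leqslant\delta_{2}$, then $u_{n}((\sigma')^{\delta})=1$, and softness means that $\sigma'\in Q$. Thus $D_{n}^{\delta}(\sigma')\geqslant0$, and Lemma~\ref{lem:elliptic} gives $D_{n}^{\delta}(\sigma')\geqslant c_{0}/q$ at a soft exit. This proves (i).

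Fix $\sigma\in Q_{\delta}$, of type $i$. On the states $\sigma'$ that can follow it, put
\[
z_{t}(\sigma')=(1-t)\,|V_{n}(\sigma')|+t\,|U_{n}((\sigma')^{\delta})|,\qquad0\leqslant t\leqslant1,
\]
so that $D_{n}^{\delta}=(-1)^{i+1}(z_{1}-z_{0})$ on these states. The kernel $\Pi$ commutes with shifts. By Lemma~\ref{lem:elliptic}, the norms $\|z_{0}\|_{\sigma}$ and $\|z_{1}\|_{\sigma}$ therefore lie in $[c_{0}^{1/q},(1-c_{0})^{1/q}]$, and so $c_{0}^{1/q}/2\leqslant\|z_{t}\|_{\sigma}\leqslant1$ for all $t$. By \eqref{eq:transformed},
\[
D_{n+1}^{\delta}(\sigma)=(-1)^{i+1}\gamma\,(\|z_{1}\|_{\sigma}-\|z_{0}\|_{\sigma}),\qquad\text{where }\gamma=-\int_{0}^{1}g'\big((1-t)\|z_{0}\|_{\sigma}+t\|z_{1}\|_{\sigma}\big)\,dt.
\]
The number $\gamma$ lies between a positive constant and $\Lambda_{q}^{1/q}$. Differentiating $\|z_{t}\|_{\sigma}$ in $t$ gives
\[
\|z_{1}\|_{\sigma}-\|z_{0}\|_{\sigma}=\int h\,(z_{1}-z_{0})\,d\Pi(\sigma,\cdot),\qquad\text{where }h=\int_{0}^{1}\Big(\frac{z_{t}}{\|z_{t}\|_{\sigma}}\Big)^{q-1}dt
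\]
(with $h=1$ if $q=1$). Hence \eqref{eq:linear} holds with $k_{n}=\gamma h$, which is uniformly bounded.

If $\sigma'$ lies in $Q_{\delta}$ or is a soft exit, then at least one of $\sigma'$ and $(\sigma')^{\delta}$ lies in $Q$. So $\max\{z_{0}(\sigma'),z_{1}(\sigma')\}\geqslant c_{0}^{1/q}$, which gives $h(\sigma')\geqslant c_{0}/q$ and proves (ii). Finally, H\"older's inequality gives $\int z_{t}^{q-1}\,d\Pi^{\mathrm{at}}(\sigma,\cdot)\leqslant a^{1/q}\|z_{t}\|_{\sigma}^{q-1}$, which proves (iii).
\end{proof}

The next lemma says that a diffuse step hardly notices a small change in the shift. Let $e_{1}=(1,0)$ and $e_{2}=(0,1)$.

\begin{lemma}\label{lem:diffuse}
For every shift $\delta$, every $\epsilon>0$, every $n\leqslant\infty$ and every $\sigma\in Q_{\delta}$ of type $i$,
\[
\int D_{n}^{\delta}(\sigma')^{-}\,\Pi^{\mathrm{di}}(\sigma,d\sigma')\leqslant M_{n}(\delta+\epsilon e_{i})+\Omega(\epsilon).
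\]
\end{lemma}
\begin{proof}
Let $\sigma=(1,x,y)$; the other type is symmetric. Put $\delta'=\delta+\epsilon e_{1}$. At each state $\sigma'=(2,x+s,y)$, either $v_{n}(\sigma')=0$, or $u_{n}((\sigma')^{\delta'})=1$, or $\sigma'\in Q_{\delta'}$. In all three cases $D_{n}^{\delta'}(\sigma')\geqslant-M_{n}(\delta')$. Also, $D_{n}^{\delta'}(\sigma')-D_{n}^{\delta}(\sigma')=F(s+\epsilon)-F(s)$, where $F(s)=U_{n}(2,x+s+\delta_{1},y-\delta_{2})$ is monotone with values in $[0,1]$. Now apply \eqref{eq:increment}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{subsec:main_proof}
In this subsection $n=\infty$, and we drop it from the notation. For $\eta>0$, call a shift $\delta$ \emph{$\eta$-admissible} if each $\delta_{i}$ is either $0$ or at least $\eta$. Call $P_{i}$ \emph{unshifted} if $\delta_{i}=0$. Let $\mathcal{A}_{N}$ be the event that none of the first $N$ steps of the free walk is a diffuse step made by an unshifted player, and let $J_{N}$ be the total number of diffuse steps among the first $N$. Put
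\[
\mathcal{H}_{N}=\mathcal{A}_{N}\cap\{\zeta\leqslant N\text{ and }Z_{\zeta}\text{ is a soft exit}\}.
\]
We first show that a walk which can survive many diffuse steps can also exit softly.

\begin{lemma}\label{lem:soft}
For every $\eta>0$ there is $R\in\mathbb{N}$ such that, for every $N$, every $\eta$-admissible $\delta$ and every $\sigma\in Q_{\delta}$,
\[
\Prob_{\sigma}[\mathcal{A}_{N},\ \zeta>N,\ J_{N}\geqslant R]\leqslant2N\Prob_{\sigma}[\mathcal{H}_{N}].
\]
\end{lemma}
\begin{proof}
Partition $\mathbb{R}$ into classes. Each atom of $\nu$ is a class on its own, and for each $j\in\mathbb{Z}$ the remaining points of $[j\eta,(j+1)\eta)$ form a \emph{diffuse class}. Condition on the classes of the steps $\xi_{1},\ldots,\xi_{N}$. This determines $\mathcal{A}_{N}$ and $J_{N}$, and leaves the steps independent. Suppose that $\mathcal{A}_{N}$ holds, that $J_{N}\geqslant R$, and that the conditional probability $\theta$ of $\{\zeta>N\}$ is positive. It suffices to show that the conditional probability of $\mathcal{H}_{N}$ is at least $\theta/(2N)$.

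Since $\theta>0$, all the classes that occur meet $(-\kappa,\kappa)$. At most $b=2\lceil\kappa/\eta\rceil$ diffuse classes do so. Hence one of the players makes at least $R/(2b)$ steps from a single diffuse class. These steps are i.i.d., bounded and non-degenerate. By the central limit theorem, if $R$ is large enough, their sum lies in any prescribed interval of length $\kappa$ with probability at most $1/2$. Only finitely many classes are involved, so $R$ depends only on $\nu$, $\kappa$ and $\eta$. Conditioning further on the other steps, we obtain $\theta\leqslant1/2$.

Let $\xi_{1}',\ldots,\xi_{N}'$ be a conditionally independent copy of the steps. For $0\leqslant j\leqslant N$, let $Z^{(j)}$ be the walk with steps $\xi_{1}',\ldots,\xi_{j}',\xi_{j+1},\ldots,\xi_{N}$. All these walks have the same conditional law. With probability $\theta(1-\theta)\geqslant\theta/2$, the walk $Z^{(0)}$ stays in $Q_{\delta}$ up to time $N$ and $Z^{(N)}$ does not. In that case, there is $j$ such that $Z^{(j-1)}$ stays and $Z^{(j)}$ does not.

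These two walks differ in a single step. That step is diffuse, so it belongs to a player $P_{i}$ with $\delta_{i}\geqslant\eta$. Her capitals in the two walks differ by less than $\eta$ at all times, and the capitals of her opponent agree. The first exit of $Z^{(j)}$ is therefore soft. A union bound over the $N$ values of $j$ completes the proof.
\end{proof}

We deduce that $M(\delta)$ cannot be both positive and small.

\begin{lemma}\label{lem:gap}
For every $\eta>0$ there is $\mu>0$ with the following property. Let $\delta$ be $\eta$-admissible, and suppose that
\begin{equation}\label{eq:unshifted}
M(\delta+\epsilon e_{i})=0\qquad\text{for every }\epsilon>0\text{ and every }i\text{ with }\delta_{i}=0.
\end{equation}
If $M(\delta)\leqslant\mu$, then $M(\delta)=0$.
\end{lemma}
\begin{proof}
Take $R$ from Lemma~\ref{lem:soft}. Since $\rho<1$, we can choose $N\geqslant R$ so that
\begin{equation}\label{eq:few}
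\sum_{j<R}\binom{N}{j}K^{j}\rho^{N-j}\leqslant\frac12.
\end{equation}
Set $\mu=K^{-2N-1}/(2N)$.

Start the free walk at $\sigma\in Q_{\delta}$. Let $\tau$ be the minimum of $N$, $\zeta$ and the first time at which an unshifted player has made a diffuse step. Put $W_{j}=\prod_{l=1}^{j}k(Z_{l-1},Z_{l})$. Iterating \eqref{eq:linear} gives
\[
D^{\delta}(\sigma)=\E_{\sigma}\big[W_{\tau}D^{\delta}(Z_{\tau})\big].
\]
By \eqref{eq:unshifted} and Lemma~\ref{lem:diffuse}, with $\epsilon\to0$, we have $D^{\delta}\geqslant0$ almost surely after a diffuse step made from $Q_{\delta}$ by an unshifted player. We also have $D^{\delta}\geqslant0$ at exits. So the integrand is almost surely non-negative outside the event $\mathcal{A}_{N}\cap\{\zeta>N\}$. On $\mathcal{H}_{N}$ it is at least $K^{-N-1}$, by Lemma~\ref{lem:linear}(i) and (ii).

On $\mathcal{A}_{N}\cap\{\zeta>N\}$ the integrand is at least $-M(\delta)W_{N}$. Summing over the positions of the diffuse steps, and using Lemma~\ref{lem:linear}(iii) and \eqref{eq:few}, we get
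\[
\E_{\sigma}[W_{N};\ \zeta>N,\ J_{N}<R]\leqslant\tfrac12.
\]
By Lemma~\ref{lem:soft},
\[
\E_{\sigma}[W_{N};\ \mathcal{A}_{N},\ \zeta>N,\ J_{N}\geqslant R]\leqslant2NK^{N}\Prob_{\sigma}[\mathcal{H}_{N}].
\]
If $M(\delta)\leqslant\mu$, these estimates give
\[
D^{\delta}(\sigma)\geqslant\big(K^{-N-1}-2NK^{N}M(\delta)\big)\Prob_{\sigma}[\mathcal{H}_{N}]-\tfrac12M(\delta)\geqslant-\tfrac12M(\delta).
\]
As $\sigma\in Q_{\delta}$ was arbitrary, $M(\delta)\leqslant M(\delta)/2$.
\end{proof}

We now prove that $M(\delta)=0$ for every shift $\delta$, by induction on the number of coordinates of $\delta$ that vanish. Fix a shift $\delta^{0}$, and assume the claim for all shifts with fewer vanishing coordinates. (There are no such shifts if both coordinates of $\delta^{0}$ are positive.) Choose $\eta$ so that $\delta^{0}$ is $\eta$-admissible, take $\mu$ from Lemma~\ref{lem:gap}, and choose $\epsilon>0$ with $K\Omega(\epsilon)\leqslant(1-\rho)\mu$.

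Consider the grid of shifts obtained by adding non-negative integer multiples of $\epsilon$ to the positive coordinates of $\delta^{0}$. All of them are $\eta$-admissible, and they satisfy \eqref{eq:unshifted} by the induction hypothesis. Only finitely many have $Q_{\delta}\neq\emptyset$. Suppose that $M(\delta^{0})>0$, and among the points of the grid with $M(\delta)>0$ choose one that maximizes $\delta_{1}+\delta_{2}$. Then $M(\delta+\epsilon e_{i})=0$ for both values of $i$: by maximality if $\delta_{i}>0$, and by \eqref{eq:unshifted} if $\delta_{i}=0$.

Split \eqref{eq:linear} into atomic and diffuse steps. Lemma~\ref{lem:linear} bounds the first part and Lemma~\ref{lem:diffuse} bounds the second, giving
\[
M(\delta)\leqslant\rho M(\delta)+K\Omega(\epsilon).
\]
Hence $M(\delta)\leqslant\mu$, and Lemma~\ref{lem:gap} yields $M(\delta)=0$, a contradiction. This completes the induction. In particular $M(0,0)=0$, which proves Theorem~\ref{thm:main}.\qed

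\subsection{Proof of Theorem~\ref{thm:sharp}}\label{subsec:sharp_proof}
For (i), it suffices to show that $\Lambda(\chi)\leqslant1/a_{c}$. In the Poisson case,
\[
\Lambda_{2}=\sup_{0<t<1}\lambda^{2}te^{-\lambda t}\leqslant\lambda/e.
\]
In the other two cases, $G(1-t)=(1-mt/d)^{d}$. Here $m=d\pi$ for the binomial distribution, while $d=-r$ and $m=r(1-\pi)/\pi$ for the negative binomial distribution. Take $q=2d/(d+1)$, which exceeds $1$. With $s=mt$, the fraction in \eqref{eq:Lambda} equals $ms^{q-1}(1-s/d)^{d-q}$. Its logarithmic derivative in $s$ is $(q-1)/s-(d-q)/(d-s)$, which changes sign from positive to negative at $s=d/(d+1)$. Therefore
\[
\Lambda_{q}\leqslant m\Big(\frac{d}{d+1}\Big)^{d-1}=\frac{1}{a_{c}}.
\]

For (ii), let $\nu$ have an atom of mass $a$ at $0$, and spread the remaining mass uniformly over $[-\kappa-1,-\kappa]$. An edge of non-zero weight then bankrupts whoever uses it. For all $x,y\in I$, the game is thus equivalent to that of \cite{KPRS} with target capital $2$, $p_{0}=a$ and $p_{1}=0$. For $p_{1}=0$ and these three families, \cite[Theorem 4.4]{KPRS} states that the probability of draw is positive if and only if $p_{0}>a_{c}$.\qed

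\subsection{Proof of Theorem~\ref{thm:duration}}\label{subsec:duration_proof}
Let $f$ be the density of $\nu$, and let $B=\sup f$, so that $\Omega(\epsilon)\leqslant B\epsilon$. Since $a=0$, we may take $q=1$ in \S\ref{subsec:shift}. We only use shifts of the form $(\delta,0)$, which we denote by $\delta$. We need a version of Lemma~\ref{lem:soft} in which $N$ does not depend on $\delta$.

\begin{lemma}\label{lem:soft_linear}
Let $\beta>0$. For all sufficiently large even $N$, all $\delta\in(0,\kappa)$ and all $\sigma\in Q_{\delta}$,
\[
\Prob_{\sigma}[\zeta>N]\leqslant\beta^{N}+\frac{N}{\delta}\Prob_{\sigma}[\zeta\leqslant N\text{ and }Z_{\zeta}\text{ is a soft exit}].
\]
\end{lemma}
\begin{proof}
Let $f_{j}$ be the function that equals, on each dyadic interval of length $2^{-j}$, the infimum of $f$ over that interval. Then $f_{j}$ increases to $f$ almost everywhere. The identity $f=f_{0}+\sum_{j\geqslant0}(f_{j+1}-f_{j})$ represents $\nu$ as a countable mixture of uniform laws on intervals of length at most $1$. We sample each step of $P_{1}$ by first choosing its interval.

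Fix a finite family of these intervals whose total weight in the mixture is at least $1-\beta^{4}/4$. Among the first $N$ steps, $P_{1}$ makes $N'=N/2$. The probability that more than half of her intervals lie outside the family is at most $2^{N'}(\beta^{4}/4)^{N'/2}=\beta^{N}$.

Now condition on her intervals and on the steps of $P_{2}$. Assume that at least half of her intervals lie in the family, and that the capital of $P_{2}$ stays in $I$ up to time $N$. The vector of the steps of $P_{1}$ is uniform on a box $\mathcal{B}\subset\mathbb{R}^{N'}$ with sides at most $1$. Let $\mathcal{C}_{t}\subseteq\mathcal{B}$ be the convex set on which her capital stays in $(-t,\kappa-\delta+t)$, and let $\theta(t)=|\mathcal{C}_{t}|/|\mathcal{B}|$. The conditional probability of $\{\zeta>N\}$ is $\theta(0)$, and every point of $\mathcal{C}_{\delta}\setminus\mathcal{C}_{0}$ produces a soft exit. As in Lemma~\ref{lem:soft}, the central limit theorem gives $\theta(0)\leqslant1/2$ for large $N$. We also take $N'\geqslant\kappa$.

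Suppose that $\theta(0)>0$. Then $\mathcal{C}_{N'}=\mathcal{B}$, and hence $\mathcal{C}_{\delta}\supseteq(1-t)\mathcal{C}_{0}+t\mathcal{B}$ for $t=\delta/N'$. The Brunn-Minkowski inequality \cite{Ga} states that the last set has volume at least $|\mathcal{C}_{0}|^{1-t}|\mathcal{B}|^{t}$. Consequently
\[
\theta(\delta)\geqslant\theta(0)^{1-t}\geqslant2^{t}\theta(0)\geqslant(1+\delta/N)\,\theta(0).
\]
Thus $\theta(0)\leqslant(N/\delta)(\theta(\delta)-\theta(0))$, and the lemma follows by averaging.
\end{proof}

Apply the lemma with $\beta=1/(2K)$, and with $N$ so large that also $2^{-N}\leqslant1/(4K^{2})$. Let $n\geqslant n_{0}$, $\delta\in(0,\kappa)$ and $\sigma\in Q_{\delta}$, and let $H$ be the probability of a soft exit by time $N$. Iterating \eqref{eq:linear} up to time $\min\{\zeta,N\}$ gives
\begin{align*}
D_{n+N}^{\delta}(\sigma)&\geqslant K^{-N-1}H-K^{N}M_{n}(\delta)\Prob_{\sigma}[\zeta>N]\\
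&\geqslant\Big(K^{-N-1}-\frac{NK^{N}M_{n}(\delta)}{\delta}\Big)H-2^{-N}M_{n}(\delta).
\end{align*}
With $\mu=K^{-2N-1}/N$, it follows that
\begin{equation}\label{eq:contract}
M_{n}(\delta)\leqslant\mu\delta\quad\Longrightarrow\quad M_{n+N}(\delta)\leqslant\frac{M_{n}(\delta)}{4K^{2}}.
\end{equation}

Next, let $0<\epsilon\leqslant\delta\leqslant\kappa$. By \eqref{eq:linear} and Lemma~\ref{lem:diffuse}, we have $D_{n+2}^{\delta-\epsilon}\geqslant D_{n+1}^{\delta-\epsilon}\geqslant-K(M_{n}(\delta)+B\epsilon)$ on the states of type $1$ in $Q_{\delta-\epsilon}$. One more application of \eqref{eq:linear} handles the states of type $2$, and gives
\begin{equation}\label{eq:slide}
M_{n+2}(\delta-\epsilon)\leqslant K^{2}\big(M_{n}(\delta)+B\epsilon\big).
\end{equation}

Put $b=\min\{\mu/(4K^{2}),B/2\}$, $\delta^{(j)}=\kappa(1-b/B)^{j}$ and $n_{j}=n_{0}+j(N+2)$. We claim that $M_{n_{j}}(\delta^{(j)})\leqslant b\delta^{(j)}$ for all $j$. For $j=0$ the left side is $0$. If the claim holds for $j$, then \eqref{eq:slide} gives
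\[
M_{n_{j}+2}(\delta^{(j+1)})\leqslant2K^{2}b\delta^{(j)}\leqslant4K^{2}b\delta^{(j+1)}\leqslant\mu\delta^{(j+1)},
\]
and \eqref{eq:contract} gives the claim for $j+1$. Finally, by \eqref{eq:draw} and by \eqref{eq:slide} with $\epsilon=\delta=\delta^{(j)}$,
\[
\Prob[\mathcal{T}_{x,y}>n_{j}+2]\leqslant M_{n_{j}+2}(0)\leqslant K^{2}(b+B)\,\kappa\,(1-b/B)^{j}.
\]
This proves Theorem~\ref{thm:duration}.\qed

\subsection{Proof of Theorem~\ref{thm:lattice}}\label{subsec:lattice_proof}
The recurrence \eqref{eq:recurrence} is not available on a general board. We show instead that raising the bankruptcy level of $P_{1}$ costs her at least as much as she gains from a small bonus on every move. Accumulated bonuses then turn a draw into a win.

Choose $b_{*}\in(0,\kappa)$ so that $[-\kappa-b_{*},2b_{*}]$ lies in the neighbourhood of $[-\kappa,0]$ given by the hypothesis. For $0<b\leqslant b_{*}$, define
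\[
\alpha=\min\big\{\nu((-\infty,-\kappa]),\,\nu([b_{*},\infty))\big\},\qquad\psi(b)=\min_{-\kappa\leqslant s\leqslant0}\nu((s,s+b)),\qquad r(b)=\frac{(\alpha/2)^{2L}\psi(b)}{L}.
\]
These numbers are positive, and $r(b)\leqslant1/2$. The function $\Omega$ is continuous, so there is a largest $\epsilon(b)\in(0,1]$ with $\Omega(\epsilon(b))\leqslant\alpha r(b)$. It is non-decreasing in $b$.

Fix $x,y\in I$, $n\in\mathbb{N}$ and $b_{1},\ldots,b_{n}\in(0,b_{*}]$. The \emph{bonus game} differs from the original one only in the $k$-th move of $P_{1}$, for each $k\leqslant n$. In that move she receives $\epsilon(b_{k})$ in addition to the weight, but she loses if her resulting capital is at most $b_{k}$.

\begin{lemma}\label{lem:enhancement}
The probability that $P_{1}$ can force a win within $2n$ rounds is no larger in the bonus game than in the original game.
\end{lemma}
\begin{proof}
For $t\in[0,1]$, modify the original game by giving two independent marks to each edge that enters $\mathcal{V}_{2k-1}$, for $k\leqslant n$. With probability $t\,r(b_{k})$ the edge is a \emph{target}, and its weight is reset to $+\infty$. With probability $t$ it is \emph{strict}, and $P_{1}$ loses on using it if her resulting capital is at most $b_{k}$. Let $\Prob_{t}$ be the resulting law, and let $A$ be the event that $P_{1}$ can force a win within $2n$ rounds.

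The event $A$ depends on finitely many edges. It is increasing in the targets and decreasing in the strict edges. Call a mark \emph{pivotal} if switching it changes whether $A$ occurs. By Russo's formula,
\begin{multline}\label{eq:russo}
\frac{d}{dt}\Prob_{t}[A]=\sum_{k=1}^{n}\ \sum_{v\in\mathcal{V}_{2k-1}}\ \sum_{e\text{ entering }v}\Big(r(b_{k})\Prob_{t}[\text{the target mark of }e\text{ is pivotal}]\\
-\Prob_{t}[\text{the strictness of }e\text{ is pivotal}]\Big).
\end{multline}

Fix $v\in\mathcal{V}_{2k-1}$. Let $E_{v}$ be the event that $A$ would occur if every move into $v$ were declared an immediate win for $P_{1}$, and would fail if every such move were declared an immediate loss. This event does not depend on the edges incident to $v$. It occurs whenever the target mark of an edge entering $v$ is pivotal. So the positive terms that belong to $v$ in \eqref{eq:russo} add up to at most $L\,r(b_{k})\Prob_{t}[E_{v}]$.

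Now fix the weights and marks of the edges not incident to $v$, in such a way that $E_{v}$ occurs. Start with all edges entering $v$ declared losses, and turn them into wins one at a time. Let $e$ be the edge at which $A$ first occurs. With conditional probability at least $(\alpha/2)^{2L}$, all of the following hold:
\begin{enumerate}[(a)]
\item no edge entering $v$ is a target;
\item the entering edges that precede $e$ have weights at least $b_{*}$;
\item the entering edges that follow $e$, and all edges leaving $v$, have weights at most $-\kappa$.
\end{enumerate}
In this situation, if the game is still running when the token reaches $v$, then $P_{2}$ loses in round $2k\leqslant2n$. So the edges preceding $e$ really are wins for $P_{1}$, and those following $e$ really are losses, whatever her capital.

Let $s$ be the weight of $e$, and let $b=b_{k}$ if $e$ is strict and $b=0$ otherwise. A move along $e$, made with capital $x'\in I$, wins if $x'+s-b>0$ and loses otherwise. Hence $\mathbf{1}_{A}=F(s-b)$ for a non-decreasing function $F$ with $F(-\kappa)=0$ and $F(0)=1$. If $F$ jumps at $s_{*}\in[-\kappa,0]$, the strictness of $e$ is pivotal for all $s\in(s_{*},s_{*}+b_{k})$. So the negative terms that belong to $v$ in \eqref{eq:russo} have total size at least
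\[
(\alpha/2)^{2L}\psi(b_{k})\Prob_{t}[E_{v}]=L\,r(b_{k})\Prob_{t}[E_{v}].
\]
We conclude that $\Prob_{1}[A]\leqslant\Prob_{0}[A]$, and $\Prob_{0}$ describes the original game.

It remains to compare $\Prob_{1}$ with the bonus game. In both, all edges of $P_{1}$ are strict. For $s\geqslant-\kappa$,
\[
\nu((-\infty,s-\epsilon(b_{k})])\geqslant\nu((-\infty,s])-\alpha r(b_{k})\geqslant(1-r(b_{k}))\,\nu((-\infty,s]).
\]
Replacing all weights below $-\kappa$ by $-\kappa$ changes neither game. After this replacement, the last display says that a weight with its bonus is stochastically dominated by the corresponding weight under $\Prob_{1}$. Since $A$ is increasing in the weights of $P_{1}$, the lemma follows.
\end{proof}

Given $\delta\in(0,b_{*}]$, define recursively
\[
b_{k}=\min\Big\{b_{*},\ \delta+\sum_{j<k}\epsilon(b_{j})\Big\},
\]
and let $n=n(\delta)$ be the least integer with $\delta+\sum_{j\leqslant n}\epsilon(b_{j})\geqslant\kappa$. It is finite, because $\epsilon(b_{j})\geqslant\epsilon(\delta)$ for all $j$. The \emph{handicapped game} is the original game with $\delta$ subtracted from the weight of each edge leaving $\phi$.

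Suppose that $P_{1}$ has a strategy that avoids defeat for $2n$ rounds in the handicapped game, and let her follow it in the bonus game with the same underlying weights. The capital of $P_{2}$ is the same in both games. After the $k$-th move of $P_{1}$, her capital in the bonus game exceeds her capital in the handicapped game, which is positive, by $\delta+\sum_{j\leqslant k}\epsilon(b_{j})\geqslant b_{k}$. So she does not lose the bonus game while the handicapped game is running, and she wins it no later than she wins the handicapped game. By the choice of $n$, she wins it at her $n$-th move at the latest.

By Lemma~\ref{lem:enhancement}, the probability that she can avoid defeat for $2n$ rounds in the handicapped game is therefore at most the probability that she can win the original game within $2n$ rounds. Removing the handicap raises the former probability by at most $L\Omega(\delta)$, by \eqref{eq:increment} applied to each edge leaving $\phi$ in turn. Hence
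\[
\Prob[\mathcal{T}_{x,y}>2n(\delta)]\leqslant L\,\Omega(\delta).
\]
The number $n(\delta)$ does not depend on the board or on $x$ and $y$, so letting $\delta\to0$ proves the first assertion.

Under the additional assumptions, there are constants $c,C>0$ with $\Omega(\epsilon)\leqslant C\epsilon$ and $\epsilon(b)\geqslant cb$. Then $b_{k}$ grows geometrically until it reaches $b_{*}$, and so $n(\delta)=O(\log(1/\delta))$ as $\delta\to0$. This gives exponential decay.\qed

\subsection{Proof of Theorem~\ref{thm:conjecture}}\label{subsec:conjecture_proof}
Let $\lambda=e^{1+2p}$. For non-negative matrices $X$ indexed by $\{1,\ldots,\kappa-1\}^{2}$, put
\[
\Psi(X)_{i,j}=\lambda\exp\big(-p_{1}X_{j,i+1}-p_{0}X_{j,i}-p_{-1}X_{j,i-1}\big),\qquad\text{where }X_{j,0}=0\text{ and }X_{j,\kappa}=\lambda.
\]
Let $\underline{X}_{i,j}=\lambda\ell_{i,j}$ and $\overline{X}_{i,j}=\lambda(1-w_{i,j})$. The recurrence relations read $\underline{X}=\Psi(\overline{X})$ and $\overline{X}=\Psi(\underline{X})$, and both matrices are non-decreasing in their second index. We use two results of \cite{KPRS}. By their Theorem 4.1, $\underline{X}$ and $\overline{X}$ are the least and greatest fixed points of the increasing map $\Psi\circ\Psi$. By their Theorem 4.2(i), if $p_{-1}$, $p_{0}$ and $p_{1}$ are all positive, then the $d_{i,j}$ are either all zero or all positive.

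\subsubsection{Proof of part (ii)}
Here $p_{0}=1-p$, so that $\lambda p_{0}e^{-1/p_{0}}<e^{1+2p}e^{-p}e^{-1-p}=1$. Suppose that some $d_{i,j}$ is positive, and choose such a pair with $i+j$ maximal. Then $\underline{X}$ and $\overline{X}$ share a value $\alpha$ at $(j,i+1)$ and a value $\beta$ at $(i,j+1)$. The mean value theorem gives
\[
d_{i,j}\leqslant p_{0}\overline{X}_{i,j}\,d_{j,i}\qquad\text{and}\qquad d_{j,i}\leqslant p_{0}\overline{X}_{j,i}\,d_{i,j}.
\]
Thus $d_{j,i}>0$ and $p_{0}^{2}\overline{X}_{i,j}\overline{X}_{j,i}\geqslant1$. After exchanging $i$ and $j$ if necessary, we have $\alpha\geqslant\overline{X}_{j,i}\geqslant1/p_{0}$.

Both $\underline{X}_{i,j}$ and $\overline{X}_{i,j}$ are fixed points of $F(t)=\lambda e^{-p\alpha}e^{-s(t)}$, where $s(t)=p_{0}\lambda e^{-p\beta-p_{0}t}$. However,
\[
0\leqslant F'(t)=\lambda p_{0}e^{-p\alpha}\,s(t)e^{-s(t)}\leqslant\lambda p_{0}e^{-p/p_{0}-1}=\lambda p_{0}e^{-1/p_{0}}<1.
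\]
So $F$ has only one fixed point, which contradicts $d_{i,j}>0$.

\subsubsection{Proof of part (i)}
Suppose that (i) fails along a sequence of values of $p$ tending to $0$. For each such $p$ there are arbitrarily large $\kappa$ for which $\underline{X}=\overline{X}$, and this matrix is then a fixed point of $\Psi$. We show that it is unstable, which is impossible.

\smallskip
\emph{Step 1: letting $\kappa\to\infty$.} Fix $p$, subtract $\lfloor\kappa/2\rfloor$ from both indices, and pass to a pointwise limit along a subsequence of these values of $\kappa$. Let $\Delta_{1}$ and $\Delta_{2}$ denote the second differences in the first and second index, and let $\Delta=\Delta_{1}+\Delta_{2}$. The limit $X:\mathbb{Z}^{2}\to(0,\lambda]$ satisfies
\begin{equation}\label{eq:entire}
\log X_{i,j}=1+2p-X_{j,i}-p(\Delta_{2}X)_{j,i}.
\end{equation}
Define $(\mathcal{L}z)_{i,j}=X_{i,j}\big(z_{j,i}+p(\Delta_{2}z)_{j,i}\big)$. We claim that
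\begin{equation}\label{eq:stable}
\text{no non-zero, finitely supported }z\geqslant0\text{ satisfies }\mathcal{L}^{2}z>z\text{ on all of its support.}
\end{equation}
Otherwise, the same finitely many strict inequalities hold for the fixed point $X'=\underline{X}=\overline{X}$ at some large finite $\kappa$. Away from the boundary, the derivative of $\Psi$ at $X'$ is $-\mathcal{L}$, with $X'$ in place of $X$. For small $t>0$ we therefore have $\Psi\circ\Psi(X'+tz)\geqslant X'+tz$ on the support of $z$. The same inequality holds elsewhere by monotonicity. The iterates of $\Psi\circ\Psi$ started from $X'+tz$ then increase to a second fixed point, a contradiction.

\smallskip
\emph{Step 2: $X$ is close to $1$.} Let $h(t)=\lambda\exp(-\lambda e^{-t})$, and take $p$ so small that $\lambda\leqslant3$. From \eqref{eq:entire}, $\sup X\leqslant\lambda e^{-\inf X}$ and $\inf X\geqslant\lambda e^{-\sup X}$. Hence $\sup X\leqslant h(\sup X)$ and $\inf X\geqslant h(\inf X)$.

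For $p=0$ we have $h'(t)=se^{1-s}$ with $s=e^{1-t}$. It follows that $1-h'(t)\geqslant c(t-1)^{2}-O(p)$ on $[0,3]$, for some $c>0$. Also, $h$ fixes the root $t_{*}=1+O(p)$ of $t=\lambda e^{-t}$. Integrating from $t_{*}$, we find a constant $C$ such that, on $[0,3]$, we have $h(t)<t$ for $t\geqslant1+C\sqrt{p}$ and $h(t)>t$ for $t\leqslant1-C\sqrt{p}$. Thus $X=1+O(\sqrt{p})$, uniformly on $\mathbb{Z}^{2}$.

\smallskip
\emph{Step 3: letting $p\to0$.} Write $\log X=S+A$, where $S$ is symmetric and $A$ is antisymmetric under $(i,j)\mapsto(j,i)$. Both are $O(\sqrt{p})$. Adding \eqref{eq:entire} to its transpose gives $S+e^{S}\cosh A-1=2p+O(p^{3/2})$, and so
\begin{equation}\label{eq:S}
S=p-A^{2}/4+O(p^{3/2}).
\end{equation}
In particular, $X=1+A+O(p)$. Subtracting the transpose instead gives
\[
e^{S}\sinh A-A+\tfrac{p}{2}\Delta A=O(p^{2}),\qquad\text{that is,}\qquad pA-\tfrac{1}{12}A^{3}+\tfrac{p}{2}\Delta A=O(p^{2}).
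\]
Along a subsequence of the values of $p$, the function $A/\sqrt{12p}$ therefore converges pointwise to a bounded antisymmetric solution $Y$ of the discrete Allen-Cahn equation $\frac12\Delta Y+Y-Y^{3}=0$. With $\Gamma(t)=t+t^{3}$, this equation reads
\[
\Gamma(Y_{i,j})=\tfrac12\big(Y_{i+1,j}+Y_{i-1,j}+Y_{i,j+1}+Y_{i,j-1}\big).
\]
Taking suprema gives $\Gamma(\sup|Y|)\leqslant2\sup|Y|$, so $|Y|\leqslant1$. Let $y_{n}$ be the supremum of $|Y_{i,j}|$ over $|i-j|=n$. Then $y_{0}=0$ by antisymmetry, and hence $\Gamma(y_{1})\leqslant y_{2}$ and $\Gamma(y_{2})\leqslant y_{1}+1$. The increasing function $\Gamma(\Gamma(t))-t$ exceeds $1$ at $t=0.645$, and $\Gamma(0.91)>1.645$. Consequently
\begin{equation}\label{eq:bounds}
y_{0}=0,\qquad y_{1}<0.645,\qquad y_{2}<0.91.
\end{equation}

\smallskip
\emph{Step 4: an unstable direction.} Let $f_{0}=1.98$, $f_{\pm1}=1$, $f_{\pm2}=0.28$, and $f_{n}=0$ otherwise. For $|n|\leqslant2$, the bounds \eqref{eq:bounds} give $f_{n+1}+f_{n-1}>(1+3y_{|n|}^{2})f_{n}$, because
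\[
2>1.98,\qquad2.26>1+3(0.645)^{2},\qquad1>0.28\,\big(1+3(0.91)^{2}\big).
\]
For an integer $R$, let $\varphi_{i,j}=f_{i-j}\cos(\pi(i+j)/(2R))$ if $|i+j|<R$, and $\varphi_{i,j}=0$ otherwise. This function is symmetric, non-negative and finitely supported. At a point of its support, with $n=i-j$,
\[
\tfrac12\Delta\varphi+(1-3Y^{2})\varphi=\Big\{(f_{n+1}+f_{n-1})\cos\frac{\pi}{2R}-(1+3Y^{2})f_{n}\Big\}\cos\frac{\pi(i+j)}{2R}.
\]
We fix $R$ so large that this is positive on the whole support.

Finally, put $z=e^{A/2}\varphi$. The symmetries of $S$, $A$ and $\varphi$ give
\[
\mathcal{L}z=z+S\varphi+p\Delta_{1}\varphi+O(p^{3/2}).
\]
The operator $\mathcal{L}$ differs from transposition by $O(\sqrt{p})$, and the transpose of $\Delta_{1}\varphi$ is $\Delta_{2}\varphi$. Applying $\mathcal{L}$ again and using \eqref{eq:S}, we obtain
\[
\mathcal{L}^{2}z-z=2S\varphi+p\Delta\varphi+O(p^{3/2})=2p\Big\{\tfrac12\Delta\varphi+(1-3Y^{2})\varphi\Big\}+o(p).
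\]
For small $p$ in our subsequence, this is positive on the finite support of $z$. That contradicts \eqref{eq:stable}, and completes the proof of Theorem~\ref{thm:conjecture}.\qed

\end{document}
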